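\documentclass[11pt]{article}

\usepackage[paper=letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[itemize]{noitemsep, topsep=2pt}
\setlist[enumerate]{noitemsep, topsep=2pt}

\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\mA}{\mathcal A}
\newcommand{\mB}{\mathcal B}
\newcommand{\el}{{(\ell)}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{DART2 revisited: a short proof of false discovery rate control under corrected assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
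DART2 is a multiple testing procedure of Xie and Li that screens groups of hypotheses along a tree and then refines the selected groups. Its main theorem asserts asymptotic false discovery rate (FDR) control when the alternatives are sparse. We show that the theorem is false as printed, and we give a short proof of a corrected version. This version keeps the original sparsity exponent, both refining rules, the recommended screening levels, and arbitrary alternatives in arbitrary positions. It adds two conditions: each layer merges enough hypotheses, and the number of rejections diverges. Counterexamples show that neither can be deleted. The proof uses the fact that lowering an unselected statistic changes no earlier decision. Harris's inequality then replaces the approximation of conditional null distributions and the inductive control of the error over layers. We also find how far the screening levels can be raised.
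\end{abstract}

\section{Introduction}

In large testing problems, ancillary information such as spatial position or phylogeny often suggests which hypotheses are likely to be false together. Pooling their statistics can reveal signals that the Benjamini--Hochberg (BH) procedure \citep{bh} misses. When the pooling is recursive, earlier tests determine which groups are tested later, and a proof of validity must account for this selection.

Two ways of doing so are closest to the present work. \citet{lhs} rescale the unrejected P-values before pooling them, which restores their conditional uniformity. DART \citep{dart} and its successor DART2 \citep{dart2} pool the statistics without adjustment, and their analysis compares conditional null tails with Gaussian tails. The only argument for DART2 that we know is that of \citet{dart2}. It imports this comparison from Lemma~3 of \citet{dart}, and combines it with a uniform law of large numbers, an induction over layers, and a trivariate Gaussian tail calculation.

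We observe that a one-sided comparison is enough, and that it holds exactly. Having escaped the earlier tests can only make null statistics smaller, so the selected groups can be treated as if they had been fixed in advance. This has two consequences.
\begin{itemize}
\item \textit{A shorter proof:} FDR control follows from one Chernoff bound, one union bound, and the fact that every screened node yields a rejection. Apart from standard Gaussian tail bounds, the only outside result is the inequality of \citet{harris}. One argument covers both refining rules.
\item \textit{A correct statement:} Theorems~1 and~2 of \citet{dart2} list sparsity as their only condition. We do not prove them in that form, because in that form they are false. We prove them under two further conditions, neither of which can be deleted. The stronger claim made there, that every layer may be screened at the full level $\alpha$, holds under the same conditions for nodes of size at most two and fails for larger nodes.
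\end{itemize}

Several ingredients are borrowed. The use of sparsity to bound the thresholds from below, followed by a union bound over the nulls that lie near alternatives, is the idea of \citet{dart2}. The stability of BH under raising unrejected P-values is well known; see, for example, \citet{gh}. Linear envelopes for false discovery counts, obtained from exponential moments, are developed by \citet{kr}. What we add to the proof is the transfer of such an envelope to the data-dependent nodes by Harris's inequality.

Section~\ref{sec:method} describes the procedure and states the theorems. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:discussion} comments on the scope of the results. All proofs are in the appendices.

\section{Methods}\label{sec:method}

\subsection{Hypotheses and aggregation tree}

The indices $1,\ldots,m$ are divided into nulls $\Omega_0$ and alternatives $\Omega_1$, with $m_1=|\Omega_1|$. A null statistic has law $T_i\sim\N(\theta_i,1)$ with $\theta_i\le0$. The null statistics are independent of each other and of the vector of alternative statistics, whose law is arbitrary. Independence is not listed in the theorems of \citet{dart2}, but their proof uses it. We write $\bar\Phi=1-\Phi$ for the standard Gaussian tail.

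The aggregation tree is a nonrandom sequence of partitions $\mA^{(1)},\ldots,\mA^{(L)}$ of the indices. The first consists of singletons. Each node of $\mA^\el$ is the union of at most $M$ nodes of $\mA^{(\ell-1)}$, called its children. Thus no node is larger than
\[K=M^{L-1}.\]
Put $d_1=m$. For $\ell\ge2$, let $d_\ell$ be the total size of the nodes of $\mA^\el$ that have at least two children.

Limits are taken as $m\to\infty$ with $M$, $L$ and the target level $\alpha\in(0,1)$ fixed. The tree and the laws of the statistics may vary with $m$, which covers any underlying sample size $n=n(m)$. We use the following conditions.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item $m_1=O(m^{r_1})$ for some $0\le r_1<(K+1)^{-1}$.
\item For some $b>(K+1)r_1$, we have $d_\ell\ge m^b$ for every $\ell$ and all large $m$.
\end{enumerate}
Condition (C1) is the sparsity condition of \citet{dart2}. Given (C1), condition (C2) holds whenever each layer merges a fixed positive fraction of the hypotheses. It does not restrict the positions of the alternatives, so the tree may be entirely misleading.

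\subsection{Algorithm}

\subsubsection*{Screening stage}

The layers are processed in increasing order. The qualified nodes on layer 1 are the singletons, $\mB^{(1)}=\mA^{(1)}$. On layer $\ell\ge2$, delete from the tree all members of previously screened nodes. The family $\mB^\el$ consists of what remains of those nodes of $\mA^\el$ that still have at least two nonempty children. If $\mB^\el$ is empty, the layer is skipped and its counts are zero. Define
\[
T_S=\frac{1}{\sqrt{|S|}}\sum_{i\in S}T_i,\qquad P_S=\bar\Phi(T_S),\qquad
N_\ell=\sum_{S\in\mB^\el}|S|,\qquad W_\ell(t)=\sum_{S\in\mB^\el}|S|\,I\{P_S<t\}.
\]
Let $k_\ell=\max\{|S|:S\in\mB^\el\}$. The level of the layer is $\alpha^\el=a(k_\ell)$, for a fixed function $a:\{1,\ldots,K\}\to(0,\alpha]$ with $a(1)=\alpha$. \citet{dart2} recommend $a(k)=\alpha/k$. The screening threshold is
\begin{equation}\label{eq:q}
q_\ell=\max\big\{t\ge0:\ N_\ell\,t\le\alpha^\el\max\{W_\ell(t),1\}\big\},\qquad \hat c^\el=\bar\Phi^{-1}(q_\ell).
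\end{equation}
The maximum exists because $W_\ell(\cdot)$ is bounded and nondecreasing. A node $S\in\mB^\el$ is \emph{screened} if $P_S<q_\ell$, that is, if $T_S>\hat c^\el$. The screened nodes have total size $W_\ell=W_\ell(q_\ell)$.

The formula in \citet{dart2} also confines the threshold $c$ to $[(m\log m)^{-1},\alpha^\el]$. We read this as a constraint on $\bar\Phi(c)$, as their proof and their comparison with BH require. It is inactive for large $m$, since $\alpha^\el/m\le q_\ell\le\alpha^\el$.

\subsubsection*{Refining stage}

In each screened node $S$, DART2 rejects the hypotheses whose statistics reach a refining threshold. For a node screened on layer $\ell$, the \emph{naive} threshold is $\hat t^*_S=\hat c^\el/\sqrt{|S|}$.

Let $R$ be the number of rejections and $V$ the number of rejected nulls, so that $\FDP=V/\max\{R,1\}$ and $\FDR=\E(\FDP)$. We write $X\le Y+O_P(1)$ if $(X-Y)^+$ is bounded in probability. Our last condition is
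\begin{enumerate}[label=(C\arabic*),leftmargin=*,start=3]
\item $R\to\infty$ in probability.
\end{enumerate}
It holds if the number of alternatives with $T_i>\sqrt{2\log m}$ diverges in probability, because $q_1\ge\alpha/m>\bar\Phi(\sqrt{2\log m})$ for large $m$. Signal conditions of this kind are familiar from the analysis of BH \citep{ls}.

\begin{thm}\label{thm:naive}
Assume (C1) and (C2). For every $\epsilon>0$, DART2 with $a(k)=\alpha/k$ and the naive threshold satisfies
\begin{equation}\label{eq:main}
V\le(\alpha+\epsilon)R+O_P(1).
\end{equation}
If (C3) also holds, then $\P(\FDP>\alpha+\epsilon)\to0$ for every $\epsilon>0$, and $\limsup_{m\to\infty}\FDR\le\alpha$.
\end{thm}

For practical use, \citet{dart2} prefer a more conservative rule.

\begin{definition}[Robust refining threshold]
The robust threshold of a screened node $S$ is
\[\hat t_S=\min\Big\{\max\{\hat t^*_S,\bar\Phi^{-1}(\alpha)\},\ \max_{i\in S}T_i\Big\}.\]
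\end{definition}

\begin{thm}\label{thm:robust}
Theorem~\ref{thm:naive} also holds with the robust threshold.
\end{thm}

The levels $\alpha/k$ can be raised. The next result is an extension, and is not used in proving the first two.

\begin{thm}\label{thm:levels}
Theorems~\ref{thm:naive} and~\ref{thm:robust} hold for every level function such that
\[a(k)\le a^*(k):=\frac{2\alpha}{2\alpha+k(1-\alpha)},\qquad 2\le k\le K.\]
In particular, they hold with $\alpha^\el=\alpha$ when $K=2$.
\end{thm}

\section{Counterexamples}\label{sec:examples}

In the following examples the statistics are independent Gaussians with unit variance, the nulls have mean zero, and (C1) holds. The conclusions apply to both refining thresholds and are proved in Appendix~\ref{app:examples}. Put $g=\lfloor\log m\rfloor$ and $u=\sqrt{2\log m}$.

\begin{example}[(C3) cannot be deleted]\label{ex:null}
Let $M=L=2$, let $m$ be even, and let layer 2 pair up all the hypotheses. Suppose that all of them are null. Then (C2) holds, but
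\[\liminf\FDR\ge1-e^{-\alpha-a(2)}.\]
At $\alpha=0.05$, this exceeds $0.072$ for $a(2)=\alpha/2$ and $0.095$ for $a(2)=\alpha$. The same bound holds if $g$ of the hypotheses are alternatives with mean $1/m$.
\end{example}

\begin{example}[(C2) cannot be deleted]\label{ex:thin}
Let $M=3$, $L=2$, $\alpha=0.05$ and $a(k)=\alpha/k$. Layer 2 forms $g$ triples and merges nothing else. Each triple contains one alternative with mean $\sqrt{\log m}$, and there are no other alternatives. Then (C3) holds, but $\liminf\FDR\ge1/11$.
\end{example}

\begin{example}[The bound $a^*(K)$ is sharp]\label{ex:level}
Let $K\ge3$ divide $m$, and let every node above layer 1 have exactly $M$ children. Fix $\delta\in(0,1)$ with $(1+K\delta)\sqrt{1-1/K}<1$. The alternatives fill $g$ nodes of $\mA^{(L)}$. In each of these, one statistic has mean $(1+K\delta)u/\sqrt K$ and the others have mean $(1-\delta)u/\sqrt K$. Then (C2) and (C3) hold, and
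\[\liminf\FDR\ge\frac{Ka(K)}{Ka(K)+2\{1-a(K)\}}.\]
The right side exceeds $\alpha$ exactly when $a(K)>a^*(K)$. This includes $a(K)=\alpha$. For $M=2$, $L=3$ and $a(K)=\alpha=0.05$, it equals $2/21$.
\end{example}

The examples correspond to three steps in the argument of \citet{dart2}. First, their uniform law of large numbers extends to thresholds at which the expected number of null exceedances tends to zero, and it fails there. Second, their lower bound on the higher-layer thresholds needs $N_\ell$ to be large. Third, their Lemma~3 asserts that a screened null node rarely yields two rejections. By \eqref{eq:half} below, a node of mean-zero nulls that passes a high threshold yields about $|S|/2$ rejections on average, which contradicts that assertion when $|S|\ge3$.

\section{Discussion}\label{sec:discussion}

The proof shows what each part of DART2 contributes. Screening limits the null nodes to about a fraction $\alpha^\el$ of the screened size. Refining removes the nulls that were screened together with an alternative. It may also shrink a node to a single rejection, and the division of $\alpha$ by $k_\ell$ pays for this. That division was originally recommended on numerical grounds; Example~\ref{ex:level} shows that a reduction of this order is needed even asymptotically.

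Condition (C3) can be avoided by a small change to the procedure. Fix any sequence $\omega_m\to\infty$, and report no rejections when $R<\omega_m$. By \eqref{eq:main}, the resulting FDP is at most $\alpha+\epsilon+O_P(1)/\omega_m$, so (C1) and (C2) alone give asymptotic FDR control.

We have kept $M$ and $L$ fixed; a fixed $r_1>0$ in (C1) already forces $K$ to be bounded. Our results do not cover unbounded node sizes or dependent null statistics.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proofs}\label{app:proofs}

\subsection{Proofs of main theorems}

A node is \emph{null} if it is contained in $\Omega_0$. Let $\mB_0^\el$ be the family of null nodes in $\mB^\el$, and let $U_\ell$ be the total size of those that are screened. Let $R_\ell$ and $V_\ell$ be the contributions of layer $\ell$ to $R$ and $V$. ``With high probability'' means with probability tending to one. We need one lemma, which holds for every level function and uses none of (C1)--(C3). It is proved in Appendix~\ref{app:lemma}.

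\begin{lem}\label{lem:env}
Fix $\rho,\epsilon>0$. For each $S\subset\Omega_0$ with $1\le|S|\le K$, let $f_S(t)\in[0,K]$ be a measurable function of $t\ge0$ and $(T_i)_{i\in S}$ that is nondecreasing in every argument and satisfies $\E f_S(t)\le\rho|S|t$. Then, on every layer,
\[\sum_{S\in\mB_0^\el}f_S(q_\ell)\le(\rho+\epsilon)\,\alpha^\el W_\ell+O_P(1).\]
\end{lem}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:naive} and~\ref{thm:robust}}]
The average of the statistics in a screened node exceeds $\hat t^*_S$. Hence both refining thresholds lie in $[\hat t^*_S,\max_{i\in S}T_i]$, and this is all we use about them.

\textbf{Step 1: null nodes.} For a fixed null set $S$, the statistic $T_S$ is Gaussian with unit variance and nonpositive mean, so $\P(P_S<t)\le t$. Lemma~\ref{lem:env} with $f_S(t)=|S|I\{P_S<t\}$ and $\rho=1$ gives, for every $\epsilon>0$,
\begin{equation}\label{eq:U}
U_\ell\le(1+\epsilon)\,\alpha^\el W_\ell+O_P(1).
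\end{equation}
At most $m_1$ nodes of a layer are non-null, so $W_\ell\le U_\ell+Km_1$. Using \eqref{eq:U} with $(1+\epsilon)\alpha<1$, we get
\begin{equation}\label{eq:W}
W_\ell=O_P(m_1+1).
\end{equation}

\textbf{Step 2: nulls in non-null nodes.} Each previously screened hypothesis alters only one node of $\mA^\el$. By \eqref{eq:W}, (C1) and (C2), with high probability
\[N_\ell\ge d_\ell-K\sum_{\ell'<\ell}W_{\ell'}\ge m^b/2.\]
Thus $q_\ell=O_P(m^{r_1-b})$ by \eqref{eq:q}. Since $b>(K+1)r_1$, we can fix $s$ with $r_1<s<(b-r_1)/K$. As $\bar\Phi(\sqrt{2Ks\log m})=m^{-Ks+o(1)}$, with high probability every $\hat c^\el$ is at least $\sqrt{2Ks\log m}$. Every refining threshold is then at least $\sqrt{2s\log m}$.

Let $\Gamma$ be the nonrandom set of nulls that share a node of $\mA^{(L)}$ with an alternative. It contains every null in a non-null node, and
\[\P\Big(T_i\ge\sqrt{2s\log m}\text{ for some }i\in\Gamma\Big)\le Km_1m^{-s}\to0.\]
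So, with high probability, all false rejections come from null nodes, and $V_\ell\le U_\ell$ for every $\ell$.

\textbf{Step 3: counting.} Each screened node yields at least one rejection, so $W_\ell\le k_\ell R_\ell$. With $\alpha^\el=\alpha/k_\ell$, this says $\alpha^\el W_\ell\le\alpha R_\ell$. Step 2 and the sum of \eqref{eq:U} over the $L$ layers give
\[V\le(1+\epsilon)\alpha R+O_P(1),\]
which implies \eqref{eq:main}. Under (C3), division by $\max\{R,1\}$ gives $\FDP\le\alpha+\epsilon+o_P(1)$ for every $\epsilon>0$. Since $\FDP\le1$, both remaining claims follow.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:levels}}]
Steps 1 and 2 used only $\alpha^\el\le\alpha$, so it remains to sharpen Step 3. Layer 1 needs no change. Let $\ell\ge2$, so that qualified nodes have size at least two.

For a null set $S$ of size $k\ge2$ and $0<t<1/2$, put $c=\bar\Phi^{-1}(t)$ and
\[v_S(t)=I\{T_S>c\}\sum_{i\in S}I\{T_i\ge c/\sqrt k\},\qquad v_S(0)=0.\]
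This is nondecreasing in $t$ and in each $T_i$, so its mean is largest when all $\theta_i=0$. In that case $\sqrt k\,T_i-T_S\sim\N(0,k-1)$ is independent of $T_S$, and therefore
\begin{equation}\label{eq:half}
\frac{\E v_S(t)}{kt}=\E\bigg\{\Phi\bigg(\frac{T_S-c}{\sqrt{k-1}}\bigg)\,\bigg|\,T_S>c\bigg\}\in\bigg[\frac12,\ \frac12+\frac1c\bigg].
\end{equation}
The upper bound uses $\Phi(x)\le1/2+x$ for $x\ge0$ and the Mills ratio bound $\E(T_S-c\mid T_S>c)\le1/c$.

Fix $\eta>0$. Apply Lemma~\ref{lem:env} with $\rho=1/2+\eta$ and $f_S(t)=v_S(\min\{t,\bar\Phi(1/\eta)\})$, taking $f_S=0$ for singletons. By Step 2, with high probability $q_\ell\le\bar\Phi(1/\eta)$ and all false rejections come from null nodes. Hence
\[V_\ell\le(1/2+2\eta)\,\alpha^\el W_\ell+O_P(1).\]
On the same event, each screened non-null node yields a true rejection. By \eqref{eq:U},
\[k_\ell(R_\ell-V_\ell)\ge W_\ell-U_\ell\ge(1-\alpha^\el-\eta)W_\ell-O_P(1).\]
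Since $V_\ell-\alpha R_\ell=(1-\alpha)V_\ell-\alpha(R_\ell-V_\ell)$, these two bounds give
\[V_\ell-\alpha R_\ell\le\bigg\{\frac{(1-\alpha)\alpha^\el}{2}-\frac{\alpha(1-\alpha^\el)}{k_\ell}\bigg\}W_\ell+3\eta W_\ell+O_P(1).\]
The term in braces is nonpositive because $\alpha^\el\le a^*(k_\ell)$, and $W_\ell\le KR_\ell$. Taking $\eta=\epsilon/(3K)$ and summing over layers proves \eqref{eq:main}. The other conclusions follow as before.
\end{proof}

\subsection{Proof of the lemma}\label{app:lemma}

We use Harris's inequality in the following form \citep{harris,epw}. Let $X$ be a finite vector of independent real random variables, and let $F$ and $G$ be bounded measurable functions. If $F$ is nonincreasing and $G$ is nondecreasing in each coordinate, then $\E\{F(X)G(X)\}\le\E F(X)\,\E G(X)$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:env}}]
Let the history $H$ record which nodes were screened on each layer before $\ell$. Each of its finitely many values $h$ determines $\mB_0^\el$, $N_\ell$, and the set $D$ of nulls not yet screened. Freeze these objects at their values under $h$, and define on the whole sample space
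\[X_j=\sum_{S\in\mB_0^\el}f_S(j/N_\ell),\qquad \Delta_h=\sup_{j=0,1,2,\ldots}\{X_j-(\rho+\epsilon)j\},\]
with $\Delta_h=0$ if $N_\ell=0$. Then $\Delta_h$ is a bounded nondecreasing function of $(T_i)_{i\in D}$ alone.

Choose $\lambda>0$ so small that $e^{\lambda y}\le1+\{1+\epsilon/(2\rho)\}\lambda y$ for $0\le y\le K$. The frozen nodes are disjoint, so the summands of $X_j$ are independent. Since $\E X_j\le\rho j$, we get $\E e^{\lambda X_j}\le e^{\lambda(\rho+\epsilon/2)j}$, and hence
\[\E e^{\lambda\Delta_h}\le\sum_{j\ge0}e^{-\lambda\epsilon j/2}=:C.\]
The constants $\lambda$ and $C$ depend on neither $h$ nor $m$.

Next, $I\{H=h\}$ is nonincreasing in each $T_i$ with $i\in D$. To see this, start from data with $H=h$ and lower $T_i$. Suppose that $\ell'<\ell$ is the first layer whose screened family changes. Its qualified nodes and its level are as before. The only P-value that can move is that of the node containing $i$, which was at least $q_{\ell'}$ and increases. So $W_{\ell'}(t)$ increases for no $t$ and is unchanged at $t=q_{\ell'}$. By \eqref{eq:q}, the threshold and the screened family are unchanged, a contradiction.

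Harris's inequality, applied conditionally on the statistics outside $D$, now gives
\[\E e^{\lambda\Delta_H}=\sum_h\E\big(I\{H=h\}\,e^{\lambda\Delta_h}\big)\le\sum_h\P(H=h)\,\E e^{\lambda\Delta_h}\le C.\]
Thus $\Delta_H=O_P(1)$. Finally, take $j=\lceil N_\ell q_\ell\rceil$, which is at most $\alpha^\el W_\ell+2$ by \eqref{eq:q}. By monotonicity in $t$, the sum in the lemma is at most $(\rho+\epsilon)j+\Delta_H$.
\end{proof}

\section{Details of the counterexamples}\label{app:examples}

\begin{proof}[\textbf{Proof for Example~\ref{ex:null}}]
When all hypotheses are null, $\FDR=\P(R\ge1)$. For a pair $S=\{i,j\}$ of the tree, consider the events
\[\{P_{\{i\}}<\alpha/m\},\qquad\{P_{\{j\}}<\alpha/m\},\qquad\{P_S<2a(2)/m\}.\]
Either of the first two forces a rejection on layer 1. If the third occurs and layer 1 rejects nothing, then $t=2a(2)/m$ is feasible in \eqref{eq:q} on layer 2, and $S$ is screened. So each event implies $R\ge1$.

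Each event says that a standard Gaussian exceeds $(1+o(1))u$, and any two of these Gaussians have correlation at most $\varrho=2^{-1/2}$. A tail bound for their sum shows that two of the events occur together with probability at most $m^{-2/(1+\varrho)+o(1)}=o(1/m)$. The union therefore has probability $\{2\alpha+2a(2)+o(1)\}/m$. Independence of the $m/2$ pairs gives the stated bound.

Giving $g$ statistics the mean $1/m$ changes the joint law by $o(1)$ in total variation. Their maximum is $o_P(u)$, so by the threshold bound in Step 2, with high probability none of them is rejected. The bound on the FDR therefore persists.
\end{proof}

The other two examples share three observations. First, the largest absolute value of $O(g)$ standard Gaussians is $o_P(u)$. Second, on a layer with $d_\ell=m$, \eqref{eq:W} gives $N_\ell=m-O_P(g)$ and $\alpha^\el/m\le q_\ell=O_P(g/m)$, so $\hat c^\el=(1+o_P(1))u$. Third, if with high probability a layer screens only null nodes, then $W_\ell=U_\ell$ on that event, and \eqref{eq:U} gives $W_\ell=O_P(1)$.

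\begin{proof}[\textbf{Proof for Example~\ref{ex:thin}}]
All statistics in the triples are at most $(2^{-1/2}+o_P(1))u$, so with high probability layer 1 leaves the triples intact. The smallest of their Stouffer statistics $T_S$ tends to infinity in probability. Thus, with high probability, $q_2=\alpha/3$ and every triple is screened. Since
\[\bar\Phi^{-1}(\alpha/3)/\sqrt3<1.3<\bar\Phi^{-1}(\alpha),\]
both rules then reject every member of a triple with $T_i\ge\bar\Phi^{-1}(\alpha)$. This gives $g$ true rejections and, by the law of large numbers, at least $(2\alpha-o_P(1))g$ false ones. Hence (C3) holds and $\liminf\FDR\ge2\alpha/(1+2\alpha)=1/11$.
\end{proof}

\begin{proof}[\textbf{Proof for Example~\ref{ex:level}}]
Here $d_\ell=m$ on every layer. So (C2) holds, every screening threshold is $(1+o_P(1))u$, and the two refining rules agree with high probability. Call the $g$ nodes of alternatives \emph{signal nodes}. Every nonempty proper subset $S$ of a signal node has
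\[T_S\le\big\{(1+K\delta)\sqrt{1-1/K}+o_P(1)\big\}u,\]
uniformly in $S$. With high probability, then, the layers below $L$ screen only null nodes, and these have total size $O_P(1)$. A whole signal node has $T_S=(1+\delta/K+o_P(1))u$, and exactly one of its members exceeds $(1+o_P(1))u/\sqrt K$. Thus, with high probability, $k_L=K$, all signal nodes are screened, and $R-V=g$. In particular, (C3) holds.

Write $a=a(K)$, fix $0<x<Ka/(1-a)$, and put $t=xg/m$. Sum over the $m/K-g$ null nodes $A\in\mA^{(L)}$. By independence, Chebyshev's inequality and \eqref{eq:half},
\[\sum_A K\,I\{P_A<t\}=(x+o_P(1))g,\qquad \sum_A v_A(t)=(x/2+o_P(1))g.\]
Only $O_P(1)$ of these nodes were altered by earlier layers. Since $\bar\Phi^{-1}(t)=(1+o(1))u$, with high probability every signal node also has $P_S<t$. Therefore $W_L(t)\ge(K+x-o_P(1))g$, whereas $N_Lt\le xg$ and $x<a(K+x)$. So $q_L\ge t$ with high probability, and $V\ge(x/2-o_P(1))g$. It follows that $\liminf\FDR\ge x/(x+2)$. Letting $x$ increase to $Ka/(1-a)$ completes the proof.
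\end{proof}

\end{document}
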